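\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An Iteration-Free Proof of the Sampling Threshold for Gossiping Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hasan and Arafa study a transmitter that pays to sample a source and to
update two gossiping receivers, with freshness measured by a truncated
Version Age of Information (VAoI). Their main theorem says that the
average-cost optimal sampling decision has a threshold in the transmitter
VAoI. The existing proof runs an induction over the iterates of Relative Value
Iteration (RVI) and needs these iterates to converge. We give a short proof
with no induction, no limit, and no convergence theorem. It evaluates the
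Bellman equation at one pair of states, namely a pair at which the relative
value function would violate monotonicity the most. The proof applies to every
solution of the Bellman equation and to all link reliabilities, provided that
the source changes with positive probability, as the original model requires.
We also recover their VAoI-difference threshold for the choice between serving
the older receiver and idling.
\end{abstract}

\section{Introduction}

A remote monitor is useful only as long as its information is current. Age of
Information (AoI) \cite{AoI} measures staleness by the time since the
monitor's latest update was generated. Version Age of Information (VAoI)
\cite{AoG} counts instead the source changes that the monitor has missed, so
that old information is not penalized while it is still up to date.

When receivers can \emph{gossip}, a transmitter may save the price of an
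update by letting them share what they hold. Threshold policies are known to
be optimal for joint sampling and updating without gossip \cite{ZhouSaad}, and
for several gossip models \cite{Delfani,TransmitIdle}. Hasan and Arafa
\cite{HA} treat sampling, transmission, and gossip together in an average-cost
Markov Decision Process (MDP) with two receivers. They show that once sampling
is optimal, it stays optimal as the transmitter VAoI grows. As in Derman's
replacement problem \cite{Derman}, the substance of this result is the
monotonicity of the relative value function. That property is stated without
proof in \cite{HA}. The closest earlier proof that we know is in the
$n$-receiver sequel \cite[Prop.~3]{HAn}, which shows by induction that each
iterate of Relative Value Iteration (RVI) is monotone and then passes to the
limit. It therefore depends on the convergence of undiscounted value
iteration, a separate matter that involves the periodicity of optimal policies
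\cite{SF}.

In this work, we obtain monotonicity from the Bellman equation itself. Suppose
that it fails, and take a pair of states at which it fails the most. One slot
of the dynamics then produces an equally bad pair with an older transmitter,
and this is impossible if the transmitter was chosen as old as possible. The
device is adapted from the classical maximum principle for harmonic functions
of a finite Markov chain \cite[Sec.~1.5]{LP}. Maximizing over pairs of points
is likewise familiar from the theory of viscosity solutions \cite{CIL}.

The sampling threshold then follows in one line. For completeness, we also
derive the older-receiver rule (for symmetric links and a symmetric relative
value function) and the VAoI-difference threshold, by condensing the
calculations in \cite{HA}. All of these structural results are due to Hasan
and Arafa. Our contribution is the direct proof of monotonicity and of the
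sampling threshold.

\section{System Model and Bellman Equation}

We use the model of \cite{HA}, with a transmitter (TX) and receivers RX$_1$
and RX$_2$. A state $s=(v_{tx},v_1,v_2)$ lists their VAoIs, truncated at an
integer $V_{\max}\ge1$, and belongs to the finite set
\begin{align*}
\mathcal S=\{s\in\mathbb Z^3:\ 0\le v_{tx}\le v_i\le V_{\max},\ i=1,2\}.
\end{align*}
In each slot, TX idles ($u=0$), transmits to RX$_i$ ($u=i\in\{1,2\}$), or
samples ($u=3$). The state then moves in three steps.
\begin{enumerate}
\item \emph{Aging.} The source changes ($\delta=1$) with probability
$\alpha$, and otherwise $\delta=0$. Every coordinate $x$ becomes
$\tilde x\triangleq\min\{x+\delta,V_{\max}\}$.
\item \emph{Delivery.} If $u=i\in\{1,2\}$, TX reaches RX$_i$ with probability
$p_i$. If $u\in\{0,3\}$, each RX$_i$ reaches the other receiver with
probability $p_{vi}$. A receiver that is reached keeps the minimum of its own
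VAoI and the sender's.
\item \emph{Reset.} If $u=3$, the VAoI of TX becomes $0$.
\end{enumerate}
The source and link outcomes are independent, and their law does not depend on
the state. We can therefore use the same outcomes for all states and write the
next state as $F_u(s)$, where $F_u:\mathcal S\to\mathcal S$ is a random map.

The link probabilities are arbitrary in $[0,1]$. Throughout, $\alpha>0$. This
is no restriction on \cite{HA}, where the MDP is communicating: for
$\alpha=0$, the state $(0,0,0)$ could never be left.

A slot costs $v_1+v_2+C(u)$, where $C(0)=0$, $C(1)=C(2)=C_{\mathrm{tx}}$, and
$C(3)=C_s$. The optimal average cost $\rho^\star$ and the relative value
function $U:\mathcal S\to\mathbb R$ satisfy the Bellman equation
\begin{align}
\rho^\star+U(s)&=\min_u Q(s,u),\label{eq:bellman}\\
Q(s,u)&\triangleq v_1+v_2+C(u)+\mathbb E\big[U(F_u(s))\big].\label{eq:Q}
\end{align}
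As in \cite{HA}, a solution of \eqref{eq:bellman} is part of the formulation
(every finite communicating MDP has one \cite{Puterman}), and an action is
\emph{optimal} at $s$ if it minimizes $Q(s,\cdot)$. We fix any solution,
however it was obtained.

\section{Monotonicity of the Relative Value Function and Structure of the
Optimal Policy}

Write $s\preceq s'$ if $s$ is at most $s'=(v'_{tx},v'_1,v'_2)$ in every
coordinate. The three steps above only add $\delta$, take minima, or set a
coordinate to zero. Hence, for every action and outcome,
\begin{align}
s\preceq s'\ \Longrightarrow\ F_u(s)\preceq F_u(s').\label{eq:order}
\end{align}
Also, neither the cost nor $F_3$ depends on $v_{tx}$, so
\begin{align}
(v_1,v_2)=(v'_1,v'_2)\ \Longrightarrow\ Q(s,3)=Q(s',3).\label{eq:reset}
\end{align}

\begin{lemma}[Monotonicity]
\label{lem:mono}
If $s\preceq s'$, then $U(s)\le U(s')$.
\end{lemma}

\begin{proof}
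Suppose that $M\triangleq\max_{s\preceq s'}\,[U(s)-U(s')]$ is positive. Among
the maximizing pairs $(s,s')$, choose one in which $s$ has the largest
transmitter VAoI $v_{tx}$. Let $u$ be optimal at $s'$. By
\eqref{eq:bellman} and \eqref{eq:Q},
\begin{align}
M&\le Q(s,u)-Q(s',u)\notag\\
&=(v_1-v'_1)+(v_2-v'_2)\notag\\
&\quad+\mathbb E\big[U(F_u(s))-U(F_u(s'))\big].\label{eq:key}
\end{align}
The first two terms are at most $0$. By \eqref{eq:order}, the difference
inside the expectation is at most $M$. All these bounds must therefore be
tight: $(v_1,v_2)=(v'_1,v'_2)$, and $(F_u(s),F_u(s'))$ is a maximizing pair
with probability one.

Since $M>0$, we have $s\ne s'$, so $v_{tx}<v'_{tx}\le V_{\max}$. Also $u\ne3$,
by \eqref{eq:reset} and the first line of \eqref{eq:key}. Thus, with
probability $\alpha>0$, the transmitter VAoI in $F_u(s)$ is $v_{tx}+1$. This
contradicts the choice of $(s,s')$.
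\end{proof}

We can now prove the main theorem, \cite[Thm.~1]{HA}.

\begin{theorem}[Sampling threshold]
\label{thm:sampling}
Let $s=(k,v_1,v_2)$ and $s'=(k',v_1,v_2)$ be states with $k\le k'$. If
sampling is optimal at $s$, then it is optimal at $s'$.
\end{theorem}

\begin{proof}
By \eqref{eq:reset}, optimality at $s$, and Lemma~\ref{lem:mono},
\begin{align*}
Q(s',3)=Q(s,3)=\rho^\star+U(s)\le\rho^\star+U(s'),
\end{align*}
and the right-hand side equals $\min_u Q(s',u)$.
\end{proof}

This completes the proof of the main result. The rest of the section deduces
the statements of \cite{HA} about transmission from Lemma~\ref{lem:mono}.

\begin{lemma}[Serving the older receiver]
\label{lem:older}
Suppose that $p_1=p_2$ and that $U$ is symmetric in the two receiver
coordinates. If $s=(k,v_1,v_2)$ has $v_1\ge v_2$, then $Q(s,1)\le Q(s,2)$.
\end{lemma}

\begin{proof}
The slot costs and the terms for a failed transmission cancel. By symmetry,
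what remains is
\begin{align*}
Q(s,2)-Q(s,1)
=p_1\mathbb E\big[U(\tilde k,\tilde k,\tilde v_1)
-U(\tilde k,\tilde k,\tilde v_2)\big],
\end{align*}
which is nonnegative by Lemma~\ref{lem:mono}.
\end{proof}

These hypotheses hold in the setting of \cite[Lemma~4]{HA}, where $p_1=p_2$,
$p_{v1}=p_{v2}$, and $U$ is computed by RVI. Indeed, relabeling the receivers
then just exchanges actions $1$ and $2$. The right-hand side of
\eqref{eq:bellman} thus preserves symmetry, and any limit of RVI started from
zero is symmetric. Neither of the two theorems uses Lemma~\ref{lem:older}.

To compare serving the older receiver with idling, fix
$0\le k\le m\le V_{\max}$. For $0\le d\le V_{\max}-m$, let
\begin{align*}
s_d=(k,m+d,m),\qquad g(d)\triangleq Q(s_d,1)-Q(s_d,0).
\end{align*}
Transmission is preferred to idling when $g(d)\le0$. For symmetric links, the
next statement is \cite[Thm.~2]{HA}.

\begin{theorem}[VAoI-difference threshold]
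\label{thm:difference}
The function $g$ is nondecreasing if $p_{v2}>p_1$, nonincreasing if
$p_{v2}<p_1$, and constant if $p_{v2}=p_1$. Hence the preference between
transmitting to RX$_1$ and idling changes at most once as $d$ grows.
\end{theorem}

\begin{proof}
For $k\le x\le V_{\max}$, put
$h(x)\triangleq\mathbb E[U(\tilde k,\tilde x,\tilde m)]$, which is
nondecreasing by Lemma~\ref{lem:mono}. Starting from $s_d$, both actions leave
TX at $\tilde k$ and RX$_2$ at $\tilde m$. Transmission brings RX$_1$ to
$\tilde k$ with probability $p_1$, and idling brings it to $\tilde m$ with
probability $p_{v2}$. Otherwise RX$_1$ only ages. Therefore
\begin{align}
g(d)&=C_{\mathrm{tx}}+p_1h(k)-p_{v2}h(m)\notag\\
&\quad+(p_{v2}-p_1)\,h(m+d),\label{eq:g}
\end{align}
and only the last term depends on $d$.
\end{proof}

If $k=m$ and $p_{v2}\ge p_1$, then \eqref{eq:g} gives
$g(d)\ge C_{\mathrm{tx}}$. For $C_{\mathrm{tx}}>0$, idling is then strictly
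better than transmitting to RX$_1$, as observed in \cite{HA} for symmetric
links.

\section{Comparison with the RVI-Based Proof}

Both proofs of Theorem~\ref{thm:sampling} use the elementary facts
\eqref{eq:order} and \eqref{eq:reset}. The proof in \cite{HA,HAn} goes on to
introduce the RVI sequence, prove by induction that its terms are monotone,
invoke its convergence to $U$, and analyze the gap between sampling and the
best other action. Ours needs only \eqref{eq:key} and the single display in
the proof of Theorem~\ref{thm:sampling}.

The main saving is the convergence step, which does not follow from
\eqref{eq:order} and \eqref{eq:reset}. For example, take $V_{\max}=2$,
$\alpha=p_1=p_2=1$, and $C_{\mathrm{tx}}=C_s=0$. Starting from $(0,2,2)$ or
$(1,1,2)$, every slot costs $3$ or $4$, and no two consecutive slots cost $3$.
Transmitting to RX$_1$ and sampling in turn alternates between these two
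states, so their optimal $T$-slot costs are $4T-\lfloor T/2\rfloor$ and
$4T-\lceil T/2\rceil$, respectively. The $T$-th RVI iterate from zero equals
the optimal $T$-slot cost up to an additive constant, so RVI oscillates. This
example lies outside the open parameter range of \cite{HAn} and does not
contradict that paper. It shows that a complete proof through RVI needs a
further ingredient, such as an aperiodicity check together with a convergence
theorem \cite{SF}. The textbook alternative, discounted value iteration
followed by a vanishing discount \cite{Puterman}, needs an induction and two
limits.

Our argument also gives the $n$-receiver sampling threshold
\cite[Thm.~1]{HAn}. There, gossip targets are drawn independently of the state
and each receiver keeps the freshest version available to it, so
\eqref{eq:order} and \eqref{eq:reset} hold for the same reasons. The proofs of
Lemma~\ref{lem:mono} and Theorem~\ref{thm:sampling} then apply with
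$\sum_i v_i$ in place of $v_1+v_2$. The cost in \cite{HAn} charges the
expected receiver VAoIs of the \emph{next} slot, but this makes no difference.
If $U$ solves that Bellman equation, then $U(s)+\sum_i v_i$ solves the one with
current-slot costs, with the same minimizing actions.

\section{Conclusion}

For truncated VAoI and a source that changes with positive probability, the
sampling threshold of Hasan and Arafa follows from the Bellman equation at one
extremal pair of states. The argument holds for every solution of that
equation and for arbitrary link reliabilities. It does not depend on the
behavior of any algorithm used to compute the policy.

\end{document}
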